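\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\G{\mathbb{G}}
\def\Ac{{\cal A}}\def\Dc{{\cal D}}\def\Ec{{\cal E}}\def\Fc{{\cal F}}
\def\Gc{{\cal G}}\def\Pc{{\cal P}}\def\Wc{{\cal W}}\def\Zc{{\cal Z}}
\def\sa{{\sf a}}\def\sC{{\sf c}}\def\sd{{\sf d}}
\def\pf{\noindent{\bf Proof.} }
\def\ep{\hbox{ }\hfill$\Box$\par\medskip}

\begin{document}
\title{Optimal investment with asynchronous order flow:\\ waiting as a transaction cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study portfolio selection with several illiquid assets that need not be quoted at the same time. Quotes arrive with Poisson intensity $n\lambda(t)$, and each arrival lets the investor observe and trade a random subset of the assets. Log-prices form a L\'evy process with a nondegenerate Gaussian part and bounded jumps. We assume that the liquid problem without short sales has a smooth solution, with bounded risk aversion and a fixed, strictly complementary set of held assets. This is verified for CRRA utilities and almost every drift, and for a class of other utilities when there are no jumps. We prove a dichotomy. If the held assets include cash, or are connected through simultaneous quotes, the utility lost to illiquidity is $O(1/n)$. Otherwise it is asymptotic to $\Lambda n^{-2/3}$ with $\Lambda>0$, although trades are free of charge. The constant comes from an ergodic control problem with a proportional transaction cost, which we compute from the order flow and the shadow prices of the constraints. For two stocks it is given in closed form.
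\end{abstract}

\noindent{\bf Key words:} asynchronous order flow, cost of illiquidity, optimal investment, transaction costs, ergodic control.

\medskip\noindent{\bf MSC Classification (2020):} 91G10, 93E20, 60G51, 60G55.

\medskip\noindent{\bf JEL Classification:} G11, C61.

\section{Introduction}

A portfolio is rebalanced by selling one asset and buying another. In a liquid market the two legs take place together. In a thin over-the-counter market, counterparties for different contracts turn up at different times. An investor who cannot borrow must then sell first, and keep the proceeds in cash until she can buy. If she wants to hold cash anyway, this does little harm. If she does not, every unit that she moves forgoes some return while it waits. She pays, in effect, a fee proportional to the size of the trade.

In this paper we identify this fee and show that it changes the order of magnitude of the cost of illiquidity. We use a multi-asset version of the model of Gassiat, Pham and S\^{\i}rbu \cite{GPS}. In their model one risky asset is observed and traded at the jumps of a Poisson process whose intensity explodes at the horizon. They note that solvency alone rules out borrowing and short sales, and prove that the value converges, for large intensities, to that of the Merton problem under these constraints. With several assets, the implicit ban on borrowing creates the waiting described above.

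Investment at Poisson times has mostly been studied with one illiquid asset. Rogers and Zane \cite{RZ} and Matsumoto \cite{M03,M06} obtained expansions whose first correction is of the order of the inverse intensity. Pham and Tankov \cite{PT} considered discrete observation, and a continuously traded risky asset is added in \cite{APW,FGG}. Small proportional fees $\varepsilon$ have a different effect, of order $\varepsilon^{2/3}$; see Jane\v{c}ek and Shreve \cite{JS}, and Possama\"{\i}, Soner and Touzi \cite{PST} for several assets. Gang and Choi \cite{GC} and Gang and Kim \cite{GK} combine the two frictions for one risky asset, with an exogenous fee. We know of no earlier result in which the exponent $2/3$ is produced by random trading times alone.

Our result holds in a L\'evy market with a nondegenerate Gaussian part and bounded log-price jumps, under a smoothness and strict complementarity assumption {\bf (HV)} on the liquid problem. Draw an edge between two assets held by the liquid investor if they are sometimes quoted together, cash being always available. If this graph is connected, an order flow of intensity $n\lambda(t)$ costs $O(1/n)$. If it is not, the cost is asymptotic to $\Lambda n^{-2/3}$, and we determine $\Lambda>0$. Along every asymptotically optimal sequence of strategies, two thirds of this cost is then due to wealth waiting in assets that the liquid investor would not hold.

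The basic case is that of stocks quoted separately, at rates $\lambda_1,\dots,\lambda_d$, and of a binding borrowing constraint with shadow rate $\rho_0>0$. The fee for a net trade $f$ turns out to be
\[
\rho_0\,\max_k\ f_k/\lambda_k .
\]
For two stocks this is a bid-ask spread $\rho_0(1/\lambda_1+1/\lambda_2)$. For more stocks only the slowest purchase is charged, because the same cash can wait for several sellers at once. For a general order flow, the fee is the support function of an explicit polyhedron.

The proof compares the market, on time intervals of order $n^{-2/3}$, with a Brownian tracking problem of the type found in \cite{PST,CRT}. For the lower bound, points of the polyhedron serve as potentials that no strategy can raise without paying for waiting. For the upper bound, linear programming duality turns a desired trade into small parcels routed through the quotes. This strategy uses only the discrete observations. It is close in spirit to the discrete-review policies of queueing theory \cite{H}.

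Section 2 presents the market. Section 3 introduces the investment problem, the effective fee and the tracking problem, and verifies {\bf (HV)} in examples. The main theorem is stated and proved in Section 4.

\section{The market with asynchronous quotes and trading strategies}

There are $d$ risky assets and a cash account, labelled $0$, with price $S^0\equiv1$. Vectors have coordinates $0,\dots,d$, the canonical basis is $(e_k)$, and a prime denotes transposition. For a set $A$ of assets we write $f(A)=\sum_{k\in A}f_k$. On $[0,T]$ the prices are $S^k=\Ec(L^k)$, where $L^0\equiv0$ and the following holds.

\medskip\noindent{\bf (HL)} For a $d$-dimensional Brownian motion $B$ and an independent Poisson measure $\mu$ with compensator $\nu(dy)dt$,
\[
L_t=bt+\sigma B_t+\int_0^t\!\!\int y\,\big(\mu(ds,dy)-\nu(dy)ds\big).
\]
The rows $\sigma_1,\dots,\sigma_d$ of $\sigma$ are linearly independent. The measure $\nu$ is carried by a compact subset of $\{0\}\times(-1,\infty)^d$, and $\int|y|^2\nu(dy)<\infty$.

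\medskip
The order flow is a sequence $(\tau_i,A_i)_{i\ge1}$, where $A_i$ is the set of assets quoted at time $\tau_i$.

\medskip\noindent{\bf (HO)} The $\tau_i$ are the jumps of a Poisson process with intensity $n\lambda(t)$, where $\lambda:[0,T]\to(0,\infty]$ is continuous, and finite on $[0,T)$. The sets $A_i$ are i.i.d., with $\P[A_i=A]=\beta_A$. The times, the sets and $L$ are independent. Every member of $\Ac=\{A:\beta_A>0\}$ contains $0$, and every asset belongs to some member of $\Ac$.

\medskip
The intensity may explode at $T$, as in \cite{GPS}. The case of {\em separate quotes} is $\Ac=\{\{0,1\},\dots,\{0,d\}\}$, where each risky asset has its own independent Poisson clock.

After the $i$-th arrival, the investor knows
\[
\Fc_i=\sigma\big\{\tau_l,\ A_l,\ (S^k_{\tau_l})_{k\in A_l}:\ l\le i\big\}.
\]
A strategy is a sequence of $\Fc_i$-measurable vectors $\phi_i$, the numbers of shares held on $[\tau_i,\tau_{i+1})$, with $\tau_0=0$. We require that $\phi_0\cdot S_0=X_0>0$, that $\phi_i-\phi_{i-1}$ vanish outside $A_i$, and that $(\phi_i-\phi_{i-1})\cdot S_{\tau_i}=0$. The wealth is $X_t=\phi_i\cdot S_t$ on $[\tau_i,\tau_{i+1})$, and the strategy is admissible if $X_t\ge0$ for $t<T$. We denote by $\G=(\Gc_t)$ the augmented filtration of $L$ and the order flow. Strategies {\em with continuous observation} are defined in the same way, with $\Gc_{\tau_i}$ in place of $\Fc_i$.

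\begin{Remark}{\rm {\it Implicit constraints.} As in \cite{GPS}, admissibility means that $\phi_i\ge0$ for all $i$. Indeed, given $\Gc_{\tau_i}$ and the order flow, the risky prices at a rational time in $(\tau_i,\tau_{i+1})$ have full support in $(0,\infty)^d$. A negative holding therefore leads to negative wealth with positive probability. Hence the weights $\pi^k_t=\phi_i^kS^k_t/X_t$ lie in the simplex $\Pc=\{\pi\ge0:\sum_k\pi_k=1\}$, and
\begin{equation}\label{wealth}
X=X_0\,\Ec\Big(\int_0^\cdot\pi_{t-}\cdot dL_t\Big).
\end{equation}
This formula also defines $X_T$.}
\end{Remark}

We shall use three standard consequences of {\bf (HL)}. First, uniformly over all predictable $\Pc$-valued integrands in \eqref{wealth}, and for every real $a$,
\begin{equation}\label{mom}
\E\sup_{t\le T}X_t^a\le C_a,\qquad
\E\Big[\sup_{s\le t\le s+u}|\log (X_t/X_s)|^2\,\Big|\,\Gc_s\Big]\le Cu .
\end{equation}
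Second, call {\em oscillation} over an interval the largest oscillation of the processes $\log S^k$ on it. By Doob's inequality, the oscillation $\omega$ over an interval of length $u$ satisfies
\begin{equation}\label{osc}
\E(e^{a\omega}-1)^2\le C_au,\qquad \E[\omega^2e^{a\omega}]\le C_au,\qquad a>0.
\end{equation}
Third, uniformly in $s$ and over predictable integrands with $|\Psi(t,y)|\le C|y|$,
\begin{equation}\label{jump}
\E\Big[\Big|\int_s^{s+u}\!\!\int\Psi\,\big(\mu(dt,dy)-\nu(dy)dt\big)\Big|\ \Big|\,\Gc_s\Big]=o(\sqrt u),\qquad u\to0.
\end{equation}
Indeed, for every $\epsilon>0$ the left side is at most $C(u\int_{|y|\le\epsilon}|y|^2d\nu)^{1/2}+Cu\int_{|y|>\epsilon}|y|d\nu$.

\section{Optimal investment problem and effective transaction costs}

Given a utility function $U$ on $(0,\infty)$, let $V^n$ be the supremum of $\E[U(X_T)]$ over admissible strategies, and $V^{n,c}$ the supremum with continuous observation. Let $V^M$ be the supremum over all $\G$-predictable $\Pc$-valued integrands in \eqref{wealth}. Then $V^n\le V^{n,c}\le V^M$.

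\subsection{The liquid problem and the two sources of loss}

For a smooth function $v(t,x)$ with $v_x>0$, put $m=xv_x$, $R=-xv_{xx}/v_x$ and
\[
g(t,x,\pi)=b\cdot\pi-\frac{R(t,x)}2|\sigma'\pi|^2
+\int\Big(\frac{v(t,x(1+\pi\cdot y))-v(t,x)}{m(t,x)}-\pi\cdot y\Big)\nu(dy).
\]
If $R>0$, then $g$ has a unique maximizer $\pi^*(t,x)$ on $\Pc$. The shadow prices of the constraints are
\[
\rho_k(t,x)=\max_l\,\partial_{\pi_l}g(t,x,\pi^*)-\partial_{\pi_k}g(t,x,\pi^*)\ \ge0,
\]
and $\rho_k\pi_k^*=0$. Thus $\rho_k$ is the rate of return forgone on a marginal holding of asset $k$. Our assumption on the liquid problem is the following. It is verified in Section \ref{secex}.

\medskip\noindent{\bf (HV)} There is $v\in C^{1,2}([0,T]\times(0,\infty))$ with $v_x>0$, $v(T,\cdot)=U$ and $v_t+m\max_\Pc g=0$, such that:

(i) $\inf R>0$. In the variables $(t,z)$, $z=\log x$, the function $\log m$ is Lipschitz, and $R,\pi^*$ are bounded with bounded continuous derivatives $\partial_t,\partial_z,\partial_{zz}$.

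(ii) For some set $I$ and some $\delta>0$, we have everywhere $\pi_k^*\ge\delta$ if $k\in I$, and $\rho_k\ge\delta$ if $k\notin I$.

\medskip
We call the assets in $I$ {\em held}, and the others {\em idle}. Join two held assets if they belong to a common member of $\Ac$. The connected components $I_1,I_2,\dots$ of this graph are the {\em clusters}. If cash is held, there is only one. We also put
\[
\Zc=\Big\{\xi\in\R^{d+1}:\ \sum_k\xi_k=0,\ \ \xi_k=0\mbox{ for }k\notin I\Big\}.
\]

For $\pi\in\Pc$ and $D=\pi-\pi^*(t,x)$ we have $-\nabla_\pi g(t,x,\pi^*)\cdot D=\rho\cdot\pi$. Therefore
\[
g(t,x,\pi^*)-g(t,x,\pi)=Q(t,x,\pi)+\rho(t,x)\cdot\pi,
\]
where $Q$ is a second-order Taylor remainder. With $w=\log(1+\pi\cdot y)$, and $R$ viewed as a function of $(t,z)$,
\[
-\nabla_\pi^2g=R\,\sigma\sigma'+\int yy'\,R(t,z+w)\exp\Big(-\int_z^{z+w}(1+R(t,\cdot))\Big)\nu(dy).
\]
Hence $\nabla_\pi^2g$, $\nabla_\pi g$ and $\rho$ are bounded and Lipschitz in $(t,z,\pi)$. Set $q_{t,x}(\xi)=-\frac12\xi'\nabla_\pi^2g(t,x,\pi^*)\xi$. Since $\sigma'$ is injective on vectors with zero sum, we obtain
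\begin{gather}
|D|^2/C\le Q(t,x,\pi)\le C|D|^2,\label{Q1}\\
|Q(t,x,\pi)-q_{s,\tilde x}(D)|\le C|D|^2\min\big(1,\ |D|+|t-s|+|\log(x/\tilde x)|\big).\label{Q2}
\end{gather}
Let $X^*$ be the wealth generated by the feedback $\pi^*$, which is Lipschitz in $z$.

\begin{Lemma}\label{loss}
Assume {\bf (HL)} and {\bf (HV)}. Then $V^M=v(0,X_0)$, and every strategy satisfies $V^M-\E[U(X_T)]=\Dc+\Wc$, where
\[
\Dc=\E\int_0^T m(t,X_t)Q(t,X_t,\pi_t)\,dt,\qquad
\Wc=\E\int_0^T m(t,X_t)\,\rho(t,X_t)\cdot\pi_t\,dt .
\]
If $\Dc\to0$ along a sequence of strategies, then $\sup_t|\log(X_t/X_t^*)|\to0$ in $L^2$.
\end{Lemma}
We call $\Dc$ the {\em displacement loss} and $\Wc$ the {\em waiting loss}.

\medskip\pf Apply It\^o's formula to $v(t,X_t)$. The functions $m$ and $1/m$ are bounded by $C(x^C+x^{-C})$, so the local martingales are martingales by \eqref{mom}. This gives $v(0,X_0)-\E[U(X_T)]=\Dc+\Wc$ for every $\Pc$-valued integrand, and the right side vanishes for $X^*$.

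If $\Dc\to0$, then $\E\int|\pi_t-\pi^*(t,X_t)|^2dt\to0$ by \eqref{Q1}, \eqref{mom} and the Cauchy--Schwarz inequality. The coefficients of $\log X$ are Lipschitz in $\pi$, the jump coefficient in $L^2(\nu)$. The last assertion follows from the inequalities of Doob and Gronwall.\ep

\subsection{Potentials, routes and the effective fee}

In this subsection and the next, $\rho$ is any vector that is zero on $I$ and positive outside $I$. Define
\begin{gather}
K(\rho)=\Big\{p\in\R^{d+1}:\ \sum_{A\ni k}\beta_A\big(\max_{l\in A}p_l-p_k\big)\le\rho_k\ \mbox{ for all }k\Big\},\label{K}\\
c_\rho(f)=\max_{p\in K(\rho)}p\cdot f,\qquad f\in\Zc .\label{c}
\end{gather}
The polyhedron $K(\rho)$ contains $0$ and is invariant under the addition of constants. It becomes bounded when we impose $p_0=0$, because every asset is quoted together with cash. So $c_\rho$ is finite, nonnegative and sublinear. It is also nondecreasing and positively homogeneous in $\rho$.

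The inequalities for $k\in I$ force every $p\in K(\rho)$ to be constant on each cluster. Conversely, suppose that there are at least two clusters, and let $\underline\rho=\min_{k\notin I}\rho_k$. Then $\underline\rho1_{I_1}$ and $\underline\rho1_{I\setminus I_1}$ belong to $K(\rho)$, so that
\begin{equation}\label{clow}
c_\rho(f)\ge\underline\rho\,|f(I_1)|.
\end{equation}

\begin{Remark}\label{sep}{\rm {\it Separate quotes.} Suppose that quotes are separate and cash is idle. Write $\beta_k=\beta_{\{0,k\}}$ and take $p_0=0$. The constraints are $p_k\ge0$ on $I$, $\sum_k\beta_kp_k^+\le\rho_0$, and $\beta_kp_k^-\le\rho_k$ for idle risky assets. Hence
\[
c_\rho(f)=\rho_0\max_{k\in I}\,f_k/\beta_k.
\]
With equal $\beta_k$, dividing a purchase equally between two stocks halves its cost. No matrix of bilateral fees has this property.}
\end{Remark}

We now show how to trade at the cost $c_\rho$. A strict ranking of the assets is {\em proper} if every idle asset shares a member of $\Ac$ with an asset of higher rank. A {\em route} $r$ consists of a set $A\in\Ac$, assets $k\in I\cap A$ and $l\in A$, and a proper ranking. A parcel sent along $r$ waits in $k$ until the set $A$ is drawn, and is then exchanged for $l$. Afterwards, whenever the parcel is in an idle asset that is quoted, it goes to the quoted asset of highest rank. It stops when it arrives in a held asset.

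There are finitely many routes. A parcel changes asset at most $d+1$ times, and the number of arrivals that it needs has an exponential tail. Let $\sd_r=\E[e_{\rm end}-e_k]\in\Zc$ be its mean displacement. Charge it $\rho_j$ for each arrival that it awaits in asset $j$, and let $\sC_r(\rho)$ be the mean total charge.

\begin{Lemma}\label{routes}
For $f\in\Zc$ there are amounts $\sa_r\ge0$, measurable in $(f,\rho)$, such that
\[
\sum_r\sa_r\sd_r=f,\qquad\sum_r\sa_r\sC_r(\rho)\le c_\rho(f),\qquad\sum_r\sa_r\le C|f|,
\]
where $C$ depends only on $I$ and $(\beta_A)$.
\end{Lemma}
\pf Minimize $\sum\sa_r\sC_r$ subject to $\sa\ge0$ and $\sum\sa_r\sd_r=f$. This program is feasible. If cash is held, the vectors $\pm(e_k-e_0)$, $k\in I$, are displacements. If it is idle, we obtain $e_l-e_k$ for $k,l\in I$ by selling $k$ for cash, with $l$ ranked first and cash second. Choose the first optimal basic solution in a fixed enumeration of the bases. This choice is measurable and bounded by $C|f|$.

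By duality, the minimum equals $p\cdot f$ for some $p\in\R^I$ such that $p\cdot\sd_r\le\sC_r$ for all $r$. It suffices to extend $p$ to an element of $K(\rho)$. We do so by solving the Bellman equation of a stochastic shortest path problem, cf.\ \cite{BT}.

Consider the extensions that satisfy the inequalities in \eqref{K} for all idle $k$. One of them takes the value $\max_Ip$ on the idle assets. They form a closed set, stable under coordinatewise minima. This set is bounded below, since $p_k\ge p_l-\rho_k/\beta_A$ for idle $k$ and $k,l\in A$, and all assets are connected through cash. It thus has a least element, still denoted by $p$. For this element equality holds at every idle $k$, since otherwise $p_k$ could be lowered.

Rank the assets according to $p$, breaking ties arbitrarily. This ranking is proper because $\rho_k>0$ for idle $k$. The equalities say that, after the first exchange, the potential $p$ of a parcel minus its accumulated charge is a martingale. Hence, for $k\in I\cap A$, $l\in A$ and this ranking,
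\[
p_l-p_k=p\cdot\sd_r-\sC_r\le0 .
\]
So $\max_Ap=p_k$ whenever $k\in I\cap A$ and $A\in\Ac$. These are the remaining inequalities in \eqref{K}.\ep

\subsection{A Brownian tracking problem}

A {\em parameter} is a triple $\theta=(\alpha,q,\rho)$, where $\alpha$ is a matrix with $d$ columns in $\Zc$, $q$ is a positive definite quadratic form on $\Zc$, and $\rho$ is as above. For a $d$-dimensional Brownian motion $W$, set
\begin{equation}\label{cell}
\Gamma_\ell(\theta)=\frac1\ell\inf\E\int_0^\ell\big(q(\xi_u)+c_\rho(f_u)\big)du,
\qquad \xi_u=\xi_0+\alpha W_u+\int_0^uf_w\,dw.
\end{equation}
The infimum is over $\xi_0\in\Zc$ and integrable $\Zc$-valued processes $f$, progressive for the filtration of $W$. In this subsection, constants are uniform on compact sets of parameters. We often use the inequality
\begin{equation}\label{young}
q(\xi+\tilde\xi)\le(1+\epsilon)q(\xi)+(1+1/\epsilon)q(\tilde\xi).
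\end{equation}

\begin{Lemma}\label{basic}
{\rm(i)} $\Gamma_\ell$ is continuous and $\Gamma_\ell\le C$. The limit $\Gamma=\lim_{\ell\to\infty}\Gamma_\ell$ exists and equals $\sup_\ell\Gamma_\ell$. Moreover $\Gamma(\alpha,q,a\rho)=a^{2/3}\Gamma(\alpha,q,\rho)$ for $a>0$.

{\rm(ii)} If $\chi$ is a square integrable, $W$-progressive, $\Zc$-valued process and $0<\eta<1$, then
\begin{align*}
\ell\,\Gamma_\ell(\theta)\le{}&(1+\sqrt\eta)\,\E\int_0^{\ell+1}q(\chi_u)du+C\ell\sqrt\eta\\
&+\frac1\eta\,\E\int_1^{\ell+1}c_\rho\big(\chi_u-\chi_{u-\eta}-\alpha(W_u-W_{u-\eta})\big)du .
\end{align*}
\end{Lemma}
\pf (i) The feedback $f=-\xi$ gives the bound. A small change of $q$ or $\rho$ multiplies the costs by a factor close to one, and a change of $\alpha$ is handled by \eqref{young}. This proves continuity. By conditioning at an intermediate time, $\ell\Gamma_\ell$ is superadditive, so the limit exists and is the supremum. The last identity follows on replacing $\xi_u$ by $a^{1/3}\xi_{ua^{-2/3}}$.

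(ii) On $[1,\ell+1]$ put $\xi_u=\alpha W_u+\eta^{-1}\int_{u-\eta}^u(\chi_w-\alpha W_w)dw$. Conditionally on $W$ up to time $1$, this is a competitor in \eqref{cell}, and the last term of the statement is its control cost. It differs from the moving average of $\chi$ by a term with second moment at most $C\eta$. Apply \eqref{young} with $\epsilon=\sqrt\eta$, and Jensen's inequality.\ep

We also need controls that act at discrete dates, and start and end at zero. Let $G_1,\dots,G_N$ be independent centred Gaussian vectors in $\R^d$ with covariance $\eta\,{\rm Id}$. A {\em scheme} is a sequence of bounded continuous $\Zc$-valued functions $\zeta_j=\zeta_j(G_1,\dots,G_j)$, with $\zeta_0=\zeta_N=0$. Its cost is
\[
J(\theta,\zeta)=\frac1{N\eta}\sum_{j=1}^N\E\big[\eta\,q(\zeta_{j-1})+c_\rho(\zeta_j-\zeta_{j-1}-\alpha G_j)\big],
\]
which is continuous in $\theta$.

\begin{Lemma}\label{scheme}
Let $\Theta$ be a compact set of parameters and $0<\eta<1$. There are an integer $N$ and a finite family of schemes such that $\min_\zeta J(\theta,\zeta)\le\Gamma(\theta)+\eta$ on $\Theta$.
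\end{Lemma}
\pf Fix $\theta$, let $\ell=N\eta$, and take a control in \eqref{cell} with average cost at most $\Gamma_\ell+\eta/4$. By averaging over shifts, there is $s\in[0,\eta)$ such that
\[
\eta\sum_{j=0}^{N-1}\E q(\xi_{s+j\eta})\le\E\int_0^\ell q(\xi_u)du .
\]
Put $G_j=W_{s+j\eta}-W_{s+(j-1)\eta}$, and $\zeta_j=\E[\xi_{s+j\eta}\,|\,G_1,\dots,G_j]$ for $0<j<N$. For $1<j<N$, the vector $\zeta_j-\zeta_{j-1}-\alpha G_j$ is a conditional expectation of the integral of $f$ over the $j$-th interval. Also $\E|\zeta_j|^2\le CN$, so the first and last trades cost at most $C\sqrt N$. Jensen's inequality gives
\[
J(\theta,\zeta)\le\Gamma_\ell(\theta)+\eta/4+C/(\eta\sqrt N).
\]
Choose $N$, independently of $\theta$, so that the last term is at most $\eta/4$. Approximating the $\zeta_j$ in $L^2$, we find a scheme with $J(\theta,\zeta)<\Gamma_\ell(\theta)+\eta$. By continuity this inequality holds near $\theta$. We conclude by compactness, since $\Gamma_\ell\le\Gamma$.\ep

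With two clusters, the problem reduces to a classical one-dimensional problem \cite{Kar}.

\begin{Proposition}\label{two}
If there is one cluster, then $\Gamma(\theta)=0$. If there are at least two and $\varsigma:=|\alpha'1_{I_1}|>0$, then $\Gamma(\theta)>0$. If, in addition, there are exactly two, then
\[
\Gamma(\theta)=\frac\kappa2\Big(\frac{3\varsigma^2(c_++c_-)}{4\kappa}\Big)^{2/3}.
\]
Here $\xi^\circ$ minimizes $q$ on $\{\xi\in\Zc:\xi(I_1)=1\}$, $\kappa=2q(\xi^\circ)$ and $c_\pm=c_\rho(\pm\xi^\circ)$.
\end{Proposition}
\pf With one cluster $c_\rho=0$, and we take $f=-a\xi$ with $a\to\infty$.

With two clusters, $c_\rho(f)=c_+f(I_1)^++c_-f(I_1)^-$, and $q(\xi)\ge\kappa y^2/2$ for $y=\xi(I_1)$. Define $a$ by $a^3=3\varsigma^2(c_++c_-)/(4\kappa)$. Let $\varphi$ be the $C^2$ function with $\varphi_{yy}=\kappa\varsigma^{-2}(a^2-y^2)^+$, $\varphi_y(-\infty)=-c_+$ and $\varphi(0)=0$. Then $\varphi_y(+\infty)=c_-$, and
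\[
q(\xi)+c_\rho(f)+\varphi_y(y)f(I_1)+\tfrac12\varsigma^2\varphi_{yy}(y)\ge\kappa a^2/2 .
\]
For a control of total cost at most $C\ell$, there are times in $[0,1]$ and in $[\ell-1,\ell]$ at which $\E y^2\le C\ell$. It\^o's formula between these times gives $\ell\Gamma_\ell\ge(\ell-2)\kappa a^2/2-C\sqrt\ell$. Thus $\Gamma\ge\kappa a^2/2$. By \eqref{clow}, the same argument with $\underline\rho$ in place of $c_\pm$ proves $\Gamma>0$ for any larger number of clusters.

For the converse, let $y$ be $1_{I_1}'\alpha W$ reflected in $[-a,a]$. Its limiting law is uniform, and each endpoint pushes at the long-run rate $\varsigma^2/(4a)$. Apply Lemma \ref{basic}(ii) to $\chi=y\xi^\circ$, and let $\ell\to\infty$ and then $\eta\to0$. We get $\Gamma\le\kappa a^2/6+(c_++c_-)\varsigma^2/(4a)=\kappa a^2/2$.\ep

\subsection{Examples: CRRA and other utility functions}\label{secex}

Let $U_\gamma(x)=x^{1-\gamma}/(1-\gamma)$ for $\gamma>0$, $\gamma\ne1$, and $U_1=\log$. The associated function $g$ is
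\[
g_\gamma(\pi)=b\cdot\pi-\frac\gamma2|\sigma'\pi|^2+\int\big(U_\gamma(1+\pi\cdot y)-U_\gamma(1)-\pi\cdot y\big)\nu(dy).
\]
We say that $\gamma$ is {\em strictly complementary} if the maximizer of $g_\gamma$ on $\Pc$ satisfies $\pi^*_k+\rho_k>0$ for every $k$.

\begin{Proposition}\label{examples}
Assume {\bf (HL)}.

{\rm(i)} If $\gamma$ is strictly complementary, then $U_\gamma$ satisfies {\bf (HV)}. For given $\gamma,\sigma,\nu$, this is the case for Lebesgue almost every $(b_1,\dots,b_d)$.

{\rm(ii)} Let $\nu=0$. Suppose that all $\gamma\in[\gamma_1,\gamma_2]\subset(0,\infty)$ are strictly complementary, with the same held set $I\ne\{0\}$. Let $U$ be a $C^5$ function with positive derivative, whose relative risk aversion $R_U$ takes values in $[\gamma_1,\gamma_2]$ and has three bounded derivatives in $\log x$. Then {\bf (HV)} holds.
\end{Proposition}
\pf (i) With $g^*=\max_\Pc g_\gamma$, take $v=e^{(1-\gamma)g^*(T-t)}U_\gamma(x)$, or $v=\log x+g^*(T-t)$ if $\gamma=1$. Then $R,\pi^*,\rho$ are constant, and {\bf (HV)} follows.

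The conditions $\partial_{\pi_k}g_\gamma(\pi^*)=\rho_0-\rho_k$ express $b$ as a $C^1$ function of $(\pi^*,\rho)$. If strict complementarity fails, the supports of $\pi^*$ and $\rho$ have at most $d$ elements in total. Since $\sum_k\pi_k^*=1$, such pairs lie in finitely many affine spaces of dimension at most $d-1$. Their image is a null set.

(ii) On $[\gamma_1,\gamma_2]$ the maximizer $\Pi(\gamma)$ solves the first-order conditions on a fixed face of $\Pc$, so it is affine in $1/\gamma$. Thus $\psi(\gamma)=\max_\Pc g_\gamma$ is smooth, with derivative $-\frac12|\sigma'\Pi(\gamma)|^2<0$. Consider
\[
R_t=\partial_z\Phi,\qquad \Phi=\partial_z\psi(R)+(1-R)\psi(R),\qquad R(T,z)=R_U(e^z).
\]
After modifying the coefficients outside $[\gamma_1,\gamma_2]$, this is a uniformly parabolic backward equation in divergence form, with smooth bounded coefficients. For data in $C_b^{2+\epsilon}$, such an equation has a solution in $C_b^{1+\epsilon/2,2+\epsilon}([0,T]\times\R)$, by \cite[Ch.~V, Theorem 8.1]{LSU}. The maximum principle keeps the solution in $[\gamma_1,\gamma_2]$. Define
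\[
m(t,z)=\partial_z[U(e^z)]\,\exp\int_t^T\Phi(s,z)ds,\qquad
v(t,e^z)=U(e^z)+\int_t^T\big(m\psi(R)\big)(s,z)\,ds.
\]
The equation gives $\partial_z\log m=1-R$, and hence $\partial_z(m\psi(R))=-m_t$. It follows that $v_z=m$, that $R$ is the relative risk aversion of $v$, and that $v_t+m\psi(R)=0$. Since $\pi^*=\Pi(R)$, the bounds in {\bf (HV)} follow from those on $R$ and the compactness of $[\gamma_1,\gamma_2]$.\ep

\section{The cost of illiquidity for large intensities}

Between trades, the Brownian coefficient of $\pi_t-\pi^*(t,X_t)$ is
\begin{equation}\label{vol}
\big({\rm diag}(\pi_t)-\pi_t\pi_t'-\partial_z\pi^*(t,X_t)\,\pi_t'\big)\sigma .
\end{equation}
Let $\alpha(t,x)$ be its value at $X_t=x$ and $\pi_t=\pi^*(t,x)$. The columns of $\alpha$ lie in $\Zc$. By {\bf (HV)}(i) and interpolation, $\partial_z\pi^*$ and $\alpha$ are bounded and uniformly continuous in $(t,z)$. Define
\begin{equation}\label{Lambda}
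\Lambda=\E\int_0^Tm(t,X_t^*)\ \Gamma\big(\alpha(t,X^*_t),\,q_{t,X^*_t},\,\rho(t,X^*_t)\big)\ \lambda(t)^{-2/3}\,dt\ <\infty.
\end{equation}
We can now state our main result.

\begin{Theorem}\label{main}
Assume {\bf (HL)}, {\bf (HO)} and {\bf (HV)}.

{\rm(i)} We have
\[
\lim_{n\to\infty}n^{2/3}(V^M-V^n)=\lim_{n\to\infty}n^{2/3}(V^M-V^{n,c})=\Lambda .
\]

{\rm(ii)} If there are at least two clusters, then $\Lambda>0$. If there is one cluster, then $\Lambda=0$ and $V^M-V^n\le C/n$.

{\rm(iii)} For every sequence of admissible strategies with $\E[U(X_T)]=V^n-o(n^{-2/3})$,
\[
n^{2/3}\,\Wc\to\tfrac23\Lambda,\qquad n^{2/3}\,\Dc\to\tfrac13\Lambda .
\]
\end{Theorem}

\begin{Remark}{\rm {\it Two stocks.} For CRRA utility, $\Gamma$ and $\E[m(t,X_t^*)]$ are constant. Define the lost fraction of capital $\epsilon_n$ by $V^n=v(0,(1-\epsilon_n)X_0)$. Then $n^{2/3}\epsilon_n\to\Gamma\int_0^T\lambda^{-2/3}dt$.

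Take two stocks without jumps, quoted separately at constant rates $\lambda_k=n\beta_k$. Suppose that both are held and that $\rho_0=b\cdot\pi^*-\gamma|\sigma'\pi^*|^2>0$. Then $\kappa=\gamma|\sigma_1-\sigma_2|^2$ and $\varsigma=\pi_1^*\pi_2^*|\sigma_1-\sigma_2|$. Remark \ref{sep} and Proposition \ref{two} give
\[
\epsilon_n\sim T\,\frac{\gamma|\sigma_1-\sigma_2|^2}2
\left(\frac{3(\pi_1^*\pi_2^*)^2}{4\gamma}\ \rho_0\Big(\frac1{\lambda_1}+\frac1{\lambda_2}\Big)\right)^{2/3}.
\]
This is the familiar formula for a small bid-ask spread, cf.\ \cite{JS}, with spread $\rho_0(1/\lambda_1+1/\lambda_2)$. Its hypotheses hold on an open set of markets. This set contains any two independent stocks with the same volatility $\bar\sigma$ and the same drift $\bar b>\gamma\bar\sigma^2/2$. The division in part (iii) is likewise the one known for proportional fees \cite{R04}.}
\end{Remark}

\begin{Remark}{\rm {\it Scope.} The convergence theorem of \cite{GPS} allows time-dependent characteristics, unbounded jumps and less regular utilities, which we do not treat. Assumption {\bf (HV)} also excludes a held set that changes with time or wealth. For three or more clusters, $\Gamma$ is characterized by \eqref{cell}, but we have no closed form.}
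\end{Remark}

We prove Theorem \ref{main} in three steps, under its assumptions. Throughout, $h=n^{-2/3}$, so that $1/n=h^{3/2}$.

\medskip
\noindent{\bf Step 1:} no strategy does better than the tracking problem, even with continuous observation. As in \cite[Section 4]{GPS}, we remove the order flow by conditioning on prices. The potentials in $K(\rho)$ account for what the trades have cost.

\begin{Lemma}\label{lower}
Let $a>0$. For every sequence of admissible strategies with continuous observation such that $\Dc\to0$,
\[
\liminf_{n\to\infty}\ h^{-1}(\Dc+a\Wc)\ge a^{2/3}\Lambda .
\]
\end{Lemma}
\pf Fix $\ell$ and $T_0<T$, and put $\theta_a=(\alpha,q,a\rho/\lambda)$, a function of $(t,x)$. We claim that
\begin{equation}\label{block}
\E\Big[\int_s^{s+(\ell+1)h}\!\!m\,(Q+a\rho\cdot\pi)\,dt\,\Big|\,\Gc_s\Big]
\ge h^2m(s,X_s)\big(\ell\,\Gamma_\ell(\theta_a(s,X_s))-o(1)\big),
\end{equation}
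uniformly over intervals in $[0,T_0]$, over strategies, and over the past up to $s$.

Fix this past. From now on $\alpha,q,\rho,\lambda,m$ denote the values at $(s,X_s)$. For $u\in[0,\ell+1]$, write $t=s+hu$ and
\[
W_u=\frac{B_t-B_s}{\sqrt h},\qquad \xi_u=\frac{\pi_t-\pi^*(t,X_t)}{\sqrt h}.
\]
Let $\tau$ be the first $u$ with $|\log(X_t/X_s)|>h^{1/8}$, capped at $\ell+1$. By \eqref{mom}, $\P[\tau<\ell+1]\le Ch^{3/4}$. Put
\[
\Dc_0=\frac1h\,\E\int_0^\tau Q(t,X_t,\pi_t)\,du,\qquad \Wc_0=\frac1h\,\E\int_0^\tau\rho\cdot\pi_t\,du .
\]
The left side of \eqref{block} is at least $(1-o(1))h^2m(\Dc_0+a\Wc_0)$. As $\Gamma_\ell$ is bounded, we may assume that $\Dc_0+a\Wc_0\le C$. Then \eqref{Q1} and {\bf (HV)}(ii) give
\begin{equation}\label{apriori}
\E\int_0^\tau|\xi_u|^2du\le C,\qquad \E\int_0^\tau\sum_{k\notin I}|\xi^k_u|\,du\le C\sqrt h .
\end{equation}

{\it Dynamics.} Let $F_u$ be $h^{-1/2}$ times the sum of the jumps of $\pi$ at the arrivals in $(s,s+h(u\wedge\tau)]$. Almost surely, prices do not jump at arrivals. It\^o's formula yields
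\begin{equation}\label{dyn}
\sup_u\ \E\big|\xi_{u\wedge\tau}-\xi_0-\alpha W_u-F_u\big|=o(1).
\end{equation}
Indeed, the drift contributes $O(\sqrt h)$, and the compensated price jumps contribute $o(1)$ by \eqref{jump}. Before $\tau$, the coefficient \eqref{vol} differs from $\alpha$ by at most $C\sqrt h|\xi_u|+o(1)$, which is negligible by \eqref{apriori}. Finally $\E|W_u-W_{u\wedge\tau}|=o(1)$.

{\it Cost of the trades.} Let $p$ be a bounded $K(\rho)$-valued function of the whole path of $W$. A trade with quoted set $A$ redistributes nonnegative weights within $A$. Therefore
\[
p\cdot(\pi_t-\pi_{t-})\le\sum_{k\in A}\pi^k_{t-}\big(\max_{l\in A}p_l-p_k\big).
\]
By independence, the arrivals of $A$ keep the intensity $n\lambda(t)\beta_A$ when the whole path of $L$ is added to the filtration. We compensate, use \eqref{K}, and note that $h^{-1/2}nh=1/h$. For $u_1<u_2$ this gives
\begin{equation}\label{pot}
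\E\big[p\cdot(F_{u_2}-F_{u_1})\big]\le(1+o(1))\,\frac\lambda h\,\E\int_{u_1\wedge\tau}^{u_2\wedge\tau}\rho\cdot\pi_t\,du .
\end{equation}

{\it A competitor for the tracking problem.} Let $\tilde\xi_u$ be the orthogonal projection of $\xi_u$ on $\Zc$ if $u<\tau$ and $|\xi_u|\le h^{-1/4}$, and let it be zero otherwise. We have $|\xi|\le Ch^{-1/2}$. Hence \eqref{apriori} and the bound on $\P[\tau<\ell+1]$ imply
\begin{equation}\label{L1}
\E\int_0^{\ell+1}|\tilde\xi_u-\xi_{u\wedge\tau}|\,du\le Ch^{1/4}.
\end{equation}
On the set $\{u<\tau,\ |\xi_u|\le h^{-1/4}\}$, inequality \eqref{Q2} gives
\[
q(\tilde\xi_u)\le h^{-1}Q(t,X_t,\pi_t)+o(1)|\xi_u|^2+Ch^{-1/4}\sum_{k\notin I}|\xi_u^k| .
\]
Put $\chi_u=\E[\tilde\xi_u\,|\,W]$. The future increments of $W$ are independent of $\Gc_t$, so we may take for $\chi$ the optional projection of $\tilde\xi$ on the filtration of $W$. By Jensen's inequality and \eqref{apriori}, $\E\int_0^{\ell+1} q(\chi_u)du\le\Dc_0+o(1)$.

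Fix $\eta\in(0,1)$ and let $f_u=\chi_u-\chi_{u-\eta}-\alpha(W_u-W_{u-\eta})$. Choose measurably $p_u\in K(\rho)$, with zero cash coordinate, such that $p_u\cdot f_u=c_\rho(f_u)$. Since $p_u$ is a bounded function of $W$, we may replace $\chi$ by $\tilde\xi$ in $\E[p_u\cdot f_u]$. Using \eqref{L1}, \eqref{dyn} and then \eqref{pot}, we obtain
\[
\frac1\eta\,\E\int_1^{\ell+1}c_\rho(f_u)du
=\frac1\eta\int_1^{\ell+1}\E\big[p_u\cdot(F_u-F_{u-\eta})\big]du+o(1)\le\lambda\Wc_0+o(1).
\]
Lemma \ref{basic}(ii) now gives
\[
\ell\,\Gamma_\ell(\theta_a)\le(1+\sqrt\eta)\Dc_0+a\Wc_0+C\ell\sqrt\eta+o(1).
\]
Since $\eta$ is arbitrary, \eqref{block} follows.

Sum \eqref{block} over consecutive intervals. By Lemma \ref{loss}, \eqref{mom} and the continuity of $\Gamma_\ell$, the Riemann sums converge, and
\[
\liminf_n h^{-1}(\Dc+a\Wc)\ge\frac\ell{\ell+1}\,\E\int_0^{T_0}m(t,X^*_t)\,\Gamma_\ell(\theta_a(t,X_t^*))\,dt .
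\]
Let $\ell\to\infty$ and $T_0\to T$, and use the scaling in Lemma \ref{basic}(i).\ep

\noindent{\bf Step 2:} we construct a strategy that attains this bound and uses only the quoted prices. The destination of a single parcel is random, so each trade is divided into many parcels.

\begin{Lemma}\label{upper}
We have $\limsup_n h^{-1}(V^M-V^n)\le\Lambda$.
\end{Lemma}
\pf Fix $\bar\lambda\in(0,\infty)$, $\eta\in(0,1)$ and an integer $M$. Put $\tilde\lambda=\lambda\wedge\bar\lambda$. The parameters $\tilde\theta=(\alpha,q,\rho/\tilde\lambda)$ stay in a compact set. Take $N$ and the finite family of schemes from Lemma \ref{scheme}. In this proof, $C$ does not depend on $\eta$, $N$, $M$ or the schemes, while $C_1$ may depend on all of them except $M$. They are all fixed as $n\to\infty$.

{\it The strategy.} The investor starts with the weights $\pi^*(0,X_0)$. She reviews her portfolio at the multiples of $\eta h$, grouped in cycles of $N$ steps. We describe one cycle, with dates $t_0<\dots<t_N$; its last date is the first date of the next cycle. Only cycles with $t_{N+1}:=t_N+\eta h<T$ are run, and afterwards she does not trade.

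At $t_0$ she selects a scheme $\zeta$ minimizing $J(\tilde\theta(t_0,\hat X),\cdot)$, where $\hat X$ is the estimate of wealth made at the preceding review. In the first cycle she uses the exact data at time $0$. At each $t_j$, $1\le j\le N$, she goes through three stages.

\begin{enumerate}
\item {\it Observation.} She waits until every asset has been quoted, and records these quotes in a vector $\hat S_j$. Let $\hat X_j$ and $\hat\pi_j$ be her wealth and weights at the prices $\hat S_j$. Define $\hat G_j$ by $\sqrt h\,\sigma\hat G_j=\log\hat S_j-\log\hat S_{j-1}$, and put
\[
\hat\zeta_j=\zeta_j(\hat G_1,\dots,\hat G_j),\qquad
\bar\pi_j=\pi^*(t_j,\hat X_j)+\sqrt h\,\hat\zeta_j,\qquad
\hat f_j=\frac{\bar\pi_j-\hat\pi_j}{\sqrt h}.
\]
\item {\it Routing.} If $|\hat f_j|\le h^{-1/4}$, she takes the amounts $\sa_r$ of Lemma \ref{routes} for $\hat f_j$ and $\rho(t_j,\hat X_j)$. Otherwise she takes $\sa_r=0$. Along each route in turn she sends $M$ parcels, one after the other. A parcel that starts in asset $k$ consists of $\sqrt h\,\sa_r\hat X_j/(M\hat S_j^k)$ shares. Empty parcels are sent as well.
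\item {\it Correction.} Let $\tilde\pi_j$ be the new weights at the prices $\hat S_j$. From each asset with $\tilde\pi^k_j>\bar\pi^k_j$, at its next quote, she moves the fraction $1-\bar\pi_j^k/\tilde\pi_j^k$ of the holding into a pool of cash. Once all assets have been quoted, she divides the pool in proportion to $(\bar\pi_j^l-\tilde\pi_j^l)^+$, and invests part $l$ at the next quote of $l$. The stage ends when all assets have been quoted again.
\end{enumerate}

After the correction no idle asset is held, so $\hat f_{j+1}\in\Zc$. For large $n$ we have $\bar\pi_j^k\ge\delta/2$ on $I$. If a parcel is not empty, then $|\hat\pi_j-\bar\pi_j|\le h^{1/4}$, and the parcels have total weight at most $Ch^{1/4}$. The required shares are thus available, and the strategy is admissible.

The number of arrivals used by a review depends only on the sets $A_i$, and has an exponential tail. The {\em window} $[t_j,t_j+h^{5/4}]$ contains a Poisson number of arrivals with mean at least $n^{1/6}\inf\lambda$. So the probability that some review overruns its window decays faster than every power of $h$. If this happens, the investor stops trading. By \eqref{mom} and the Cauchy--Schwarz inequality, this event contributes $o(h)$ to the loss. Below we count only losses incurred before such a stop.

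{\it Estimates on one cycle.} Condition on $\Gc_{t_0}$, and let $\alpha,q,\rho,\tilde\lambda,m$ denote the values at $(t_0,X_{t_0})$. All estimates will be uniform in the cycle and in its past. Let $\omega_j$ be the oscillation over the $j$-th window, $\bar\omega_j$ the oscillation over $[t_j,t_{j+1}]$, and
\[
\hat\omega=(N+1)h+\sum_{j=0}^N\bar\omega_j .
\]
The $\bar\omega_j$ are independent. By \eqref{osc}, $e^{C\hat\omega}\to1$ in every $L^p$, $p<\infty$. Also $\omega_j/\sqrt h\to0$ in $L^2$, and for large $n$
\begin{equation}\label{om}
\E\big[e^{C\hat\omega}\bar\omega_j^2\big]\le C\eta h .
\end{equation}

A unit of wealth changes asset at most $d+3$ times in a review. So the wealth and its estimates stay within a factor $e^{C\hat\omega}$ of $X_{t_0}$ during the cycle. The functions $m$ and $\rho_k$, $k\notin I$, stay within such a factor of their initial values. Moreover, the holdings $\phi$ after the $j$-th correction satisfy
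\begin{equation}\label{after}
\phi^k\hat S_j^k=\hat X_j\,\bar\pi_j^k\,e^{O(\omega_j)},\qquad 0\le k\le d .
\end{equation}
This includes $j=0$, with $\bar\pi_0=\pi^*(t_0,\hat X_0)$, because schemes start and end at zero.

{\it (a) The trades.} Put $G_j=(B_{t_j}-B_{t_{j-1}})/\sqrt h$ and $Y_j=\log S_{t_j}-\log S_{t_{j-1}}$. By \eqref{jump}, $Y_j/\sqrt h-\sigma G_j\to0$ in probability. Hence $\hat G_j-G_j\to0$ and $\hat\zeta_j-\zeta_j\to0$ in probability, where $\zeta_j=\zeta_j(G_1,\dots,G_j)$. From \eqref{after},
\[
\hat X_j\hat\pi^k_j=\hat X_{j-1}\bar\pi^k_{j-1}\exp\big(Y^k_j+O(\omega_{j-1}+\omega_j)\big).
\]
Write $\pi^*$ and $\partial_z\pi^*$ for the values at $(t_0,X_{t_0})$. Up to errors that are $o(\sqrt h)$ in probability, Taylor's formula gives
\[
\hat\pi_j-\bar\pi_{j-1}=\big({\rm diag}(\pi^*)-\pi^*\pi^{*\prime}\big)Y_j,\qquad
\pi^*(t_j,\hat X_j)-\pi^*(t_{j-1},\hat X_{j-1})=\partial_z\pi^*\,\pi^{*\prime}Y_j .
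\]
Therefore, with $f_j=\zeta_j-\zeta_{j-1}-\alpha G_j$,
\begin{equation}\label{gap}
\hat f_j-f_j\to0\ \mbox{ in probability},\qquad \E\big[e^{C\hat\omega}|\hat f_j|^2\big]\le C_1 .
\end{equation}
The moment bound follows from \eqref{om} and $|\hat f_j|\le C_1+C(\bar\omega_{j-1}+\bar\omega_j)/\sqrt h$.

{\it (b) The waiting loss.} Idle assets are held only during stages 2 and 3. Condition on all prices, and on the order flow up to the end of stage 1. The subsequent sets $A_i$ are still i.i.d.\ and independent of the arrival times. Each waiting time, truncated at the end of the window, has conditional mean at most $(1+o(1))/(n\tilde\lambda)$.

A parcel on route $r$ has weight at most $e^{C\hat\omega}\sqrt h\,\sa_r/M$. Since $\sqrt h/n=h^2$, Lemma \ref{routes} bounds the conditional mean of $\int\rho(t,X_t)\cdot\pi_t\,dt$ over stage 2 by
\[
(1+o(1))\,h^2e^{C\hat\omega}\,c_{\rho/\tilde\lambda}(\hat f_j).
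\]
The destinations of the parcels are independent, and their mean net displacement is $\sqrt h\hat f_j$ when $|\hat f_j|\le h^{-1/4}$. The value of a parcel at the prices $\hat S_j$ changes by a factor $e^{O(\omega_j)}$. Thus the conditional mean of $|\tilde\pi_j-\bar\pi_j|$ is at most $\sqrt h\,\varepsilon_j$, where
\[
\varepsilon_j=Ce^{C\hat\omega}|\hat f_j|\big(M^{-1/2}+\hat\omega+1_{\{|\hat f_j|>h^{-1/4}\}}\big).
\]
The pool has weight at most $Ce^{C\hat\omega}|\tilde\pi_j-\bar\pi_j|$. Given the first two stages, stage 3 has mean duration at most $C/n$. It therefore adds at most $Ch^2e^{C\hat\omega}\varepsilon_j$. By \eqref{gap} and uniform integrability, the expected waiting loss of the $j$-th review is at most
\[
h^2m\,\big(\E\,c_{\rho/\tilde\lambda}(f_j)+C_1M^{-1/2}+o(1)\big).
\]

{\it (c) The displacement loss.} During the $j$-th window, $1\le j\le N$,
\[
|\pi_t-\pi^*(t,X_t)|\le C_1\sqrt h+Ce^{C\hat\omega}\big(\sqrt h\,|\hat f_j|+\omega_j\big).
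\]
By \eqref{Q1} and \eqref{gap}, this window costs at most $C_1mh\cdot h^{5/4}=m\,o(h^2)$. Between the end of the $j$-th window and $t_{j+1}$, $0\le j<N$, relation \eqref{after} gives
\[
\big|\pi_t-\pi^*(t,X_t)-\sqrt h\,\hat\zeta_j\big|\le C(\bar\omega_j+h).
\]
Hence, by \eqref{Q2} and \eqref{young},
\[
Q(t,X_t,\pi_t)\le(1+\sqrt\eta)\,h\,q(\hat\zeta_j)+C\eta^{-1/2}\bar\omega_j^2+C_1h(\sqrt h+\hat\omega).
\]
By \eqref{om}, this period costs at most $\eta h^2m\big((1+\sqrt\eta)\E q(\zeta_j)+C\sqrt\eta+o(1)\big)$.

{\it Conclusion.} Adding (b) and (c), the conditional loss on $[t_0+h^{5/4},t_N+h^{5/4}]$ is at most
\[
N\eta h^2\,m\,\Big((1+\sqrt\eta)\,J\big(\tilde\theta(t_0,X_{t_0}),\zeta\big)+C\sqrt\eta+C_1M^{-1/2}+o(1)\Big).
\]
The estimate $\hat X$ used to select $\zeta$ satisfies $\log(\hat X/X_{t_0})\to0$ in probability, uniformly over cycles. After taking expectations, we may therefore replace $J$ by its minimum over the finite family. This minimum is continuous in the parameter, and at most $\Gamma+\eta$.

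The interval $[0,h^{5/4}]$ and the time after the last cycle have length $O(h)$. There the portfolio contains no idle asset, and the expected loss rate is $O(h)$. So they cost $O(h^2)$. The total loss is thus $O(h)$, and Lemma \ref{loss} shows that $X$ converges to $X^*$. Summing over cycles, we get
\[
\limsup_n\frac{V^M-V^n}h\le\E\int_0^Tm(t,X_t^*)\Big((1+\sqrt\eta)\,\Gamma(\tilde\theta(t,X_t^*))+C\sqrt\eta+\frac{C_1}{\sqrt M}\Big)dt .
\]
Let $M\to\infty$, then $\eta\to0$, and finally $\bar\lambda\to\infty$, using Lemma \ref{basic}(i).\ep

\noindent{\bf Step 3:} when there is one cluster, wealth can be moved without visiting an idle asset, and the investor can rebalance as fast as the quotes allow.

\begin{Lemma}\label{one}
If there is one cluster, then $V^M-V^n\le C/n$.
\end{Lemma}
\pf Choose a finite word of sets in $\Ac$ with the following property. By waiting for its letters in succession, the investor can first observe every price, and then carry a parcel from $k$ to $l$ through held assets, for each pair $(k,l)\in I^2$ in turn. Call one such pass a round.

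She starts from $\pi^*(0,X_0)$ and runs rounds without pause. In each round she computes her wealth $\hat X$ and weights $\hat\pi$ at the observed prices. At the time $t$ when the observation ends, she sets $\bar\pi=\pi^*(t,\hat X)$. She then moves the surpluses $(\hat\pi-\bar\pi)^+$ to the deficits $(\bar\pi-\hat\pi)^+$, proportionally. This strategy is admissible, and $\Wc=0$.

Let $\vartheta_t$ be the starting time of the round before the one in progress at $t$, with $\vartheta_t=0$ during the first round. It depends only on the order flow. Let $\omega$ be the oscillation over $[\vartheta_t,t]$. As in \eqref{after}, a round reaches its target up to factors $e^{O(\omega)}$. Hence
\[
X_t=X_{\vartheta_t}e^{O(\omega)},\qquad|\pi_t-\pi^*(t,X_t)|\le C(\omega+t-\vartheta_t).
\]
Given the order flow, $\omega$ is independent of $X_{\vartheta_t}$. So \eqref{mom}, \eqref{osc} and \eqref{Q1} give $\E[mQ(t,X_t,\pi_t)]\le C\,\E[t-\vartheta_t]$.

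If the sets drawn in $(t-u,t]$ contain two successive copies of the word as a subsequence, then two rounds end in this interval, and $t-\vartheta_t\le u$. Read backwards from $t$, the sets are i.i.d.\ and arrive at rate at least $n\inf\lambda$. Therefore $\E[t-\vartheta_t]\le C/n$, and Lemma \ref{loss} gives the result.\ep

\noindent{\bf Proof of Theorem \ref{main}.} (i) Take strategies with continuous observation whose expected utility is $V^{n,c}-o(h)$. By Lemma \ref{upper} their loss is $O(h)$. Lemma \ref{lower} with $a=1$ then gives $\liminf h^{-1}(V^M-V^{n,c})\ge\Lambda$. Since $V^n\le V^{n,c}$, Lemma \ref{upper} yields both limits.

(ii) The case of one cluster follows from Proposition \ref{two} and Lemma \ref{one}. With several clusters, cash is idle, so the rows $\sigma_k$, $k\in I$, are linearly independent. Put $a=\pi^*(I_1)+\partial_z\pi^*(I_1)$. Then
\[
1_{I_1}'\alpha=(1-a)\sum_{k\in I_1}\pi_k^*\sigma_k-a\sum_{k\in I\setminus I_1}\pi_k^*\sigma_k ,
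\]
which is nonzero whatever the value of $a$. By Proposition \ref{two}, the integrand in \eqref{Lambda} is positive on $[0,T)$.

(iii) By (i), $h^{-1}(\Dc+\Wc)\to\Lambda$. If $w$ is a limit point of $h^{-1}\Wc$, Lemma \ref{lower} gives $\Lambda+(a-1)w\ge a^{2/3}\Lambda$ for every $a>0$. Equality holds at $a=1$, so the derivatives at $a=1$ agree. Thus $w=\frac23\Lambda$.\ep

\begin{thebibliography}{99}

\bibitem{APW} Ang A., Papanikolaou D. and M. Westerfield (2014): ``Portfolio choice with illiquid assets'', {\it Management Science}, {\bf 60}, 2737--2761.

\bibitem{BT} Bertsekas D. and J. Tsitsiklis (1991): ``An analysis of stochastic shortest path problems'', {\it Mathematics of Operations Research}, {\bf 16}, 580--595.

\bibitem{CRT} Cai J., Rosenbaum M. and P. Tankov (2017): ``Asymptotic lower bounds for optimal tracking: a linear programming approach'', {\it Annals of Applied Probability}, {\bf 27}, 2455--2514.

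\bibitem{FGG} Federico S., Gassiat P. and F. Gozzi (2017): ``Impact of time illiquidity in a mixed market without full observation'', {\it Mathematical Finance}, {\bf 27}, 401--437.

\bibitem{GC} Gang T.U. and J.H. Choi (2024): ``Unified asymptotics for investment under illiquidity: transaction costs and search frictions'', arXiv:2407.13547.

\bibitem{GK} Gang T.U. and D. Kim (2026): ``Portfolio choice under general utility with transaction costs and search frictions'', arXiv:2610.00998.

\bibitem{GPS} Gassiat P., Pham H. and M. S\^{\i}rbu (2011): ``Optimal investment on finite horizon with random discrete order flow in illiquid markets'', {\it International Journal of Theoretical and Applied Finance}, {\bf 14}, 17--40; arXiv:0907.2203.

\bibitem{H} Harrison J.M. (1998): ``Heavy traffic analysis of a system with parallel servers: asymptotic optimality of discrete-review policies'', {\it Annals of Applied Probability}, {\bf 8}, 822--848.

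\bibitem{JS} Jane\v{c}ek K. and S. Shreve (2004): ``Asymptotic analysis for optimal investment and consumption with transaction costs'', {\it Finance and Stochastics}, {\bf 8}, 181--206.

\bibitem{Kar} Karatzas I. (1983): ``A class of singular stochastic control problems'', {\it Advances in Applied Probability}, {\bf 15}, 225--254.

\bibitem{LSU} Lady\v{z}enskaja O., Solonnikov V. and N. Ural'ceva (1968): Linear and quasi-linear equations of parabolic type, American Mathematical Society.

\bibitem{M03} Matsumoto K. (2003): ``Optimal portfolio of low liquid assets with a power utility function'', {\it Journal of Mathematical Sciences, University of Tokyo}, {\bf 10}, 687--726.

\bibitem{M06} Matsumoto K. (2006): ``Optimal portfolio of low liquid assets with a log-utility function'', {\it Finance and Stochastics}, {\bf 10}, 121--145.

\bibitem{PT} Pham H. and P. Tankov (2008): ``A model of optimal consumption under liquidity risk with random trading times'', {\it Mathematical Finance}, {\bf 18}, 613--627.

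\bibitem{PST} Possama\"{\i} D., Soner H.M. and N. Touzi (2015): ``Homogenization and asymptotics for small transaction costs: the multidimensional case'', {\it Communications in Partial Differential Equations}, {\bf 40}, 2005--2046.

\bibitem{R04} Rogers L.C.G. (2004): ``Why is the effect of proportional transaction costs $O(\delta^{2/3})$?'', in {\it Mathematics of Finance}, Contemporary Mathematics {\bf 351}, 303--308.

\bibitem{RZ} Rogers L.C.G. and O. Zane (2002): ``A simple model of liquidity effects'', in {\it Advances in Finance and Stochastics}, Springer, 161--176.

\end{thebibliography}
\end{document}
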